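\documentclass[12pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\dist}{dist}

\title[A short proof for Unbounded Backtracking GD]{A short proof of convergence for Unbounded Backtracking Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Truong proved a convergence theorem for Backtracking Gradient Descent (GD) which applies to all $C^1$ cost functions and permits the learning rates to grow near critical points. The main difficulty is that the iterates are not known to be bounded. His proof deals with this by passing to real projective space and invoking a theorem on cluster sets in compact metric spaces.

We prove the whole theorem directly in $\mathbb{R}^k$, with the Bolzano--Weierstrass theorem as the main tool. The idea is to skip ahead to an iterate near a fixed cluster point whenever the sequence leaves a suitable ball. The resulting subsequence is bounded, and it turns out to omit only finitely many terms.
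\end{abstract}

\maketitle

The purpose of this note is to give a simpler, self-contained proof of the main result of Truong's paper \cite[Theorem 0.1]{truong}, which extends a theorem of Truong and Nguyen \cite[Theorem 2.1]{truong-nguyen}. Motivation and history can be found in those two papers.

Let $f:\mathbb{R}^k\to\mathbb{R}$ be a $C^1$ function to be minimised by GD. Convergence of the iterates $x_n$ is traditionally deduced from three facts: their cluster points are critical, the steps $\|x_{n+1}-x_n\|$ tend to $0$, and a \emph{bounded} sequence whose steps tend to $0$ has a connected set of cluster points \cite{ostrowski, asic-adamovic}. The third fact is false without boundedness, and for this reason \cite{truong-nguyen, truong} compactify $\mathbb{R}^k$. Our observation is that the usual proof of the third fact still works if the sequence may also jump back towards one fixed cluster point. Such jumps can be used to enforce boundedness, so no compactification is needed.

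We first describe the algorithm. The parameters are $\alpha,\beta\in(0,1)$ and $\delta_0>0$. A number $\sigma>0$ satisfies \emph{Armijo's condition} \cite{armijo} at $x$ if
\begin{equation}\label{armijo}
f(x-\sigma\nabla f(x))-f(x)\le-\alpha\sigma\|\nabla f(x)\|^2.
\end{equation}
The left side, divided by $\sigma$, tends to $-\|\nabla f(x)\|^2$ as $\sigma\to0$. So if $\nabla f(x)\ne0$, then \eqref{armijo} holds strictly for all small $\sigma$. If $\nabla f(x)=0$, it holds for all $\sigma$. Hence some term of $\delta_0,\beta\delta_0,\beta^2\delta_0,\dots$ satisfies \eqref{armijo}. The largest such term is the learning rate $\delta(x)$ of Backtracking GD.

\medskip
{\bf Unbounded Backtracking GD.} Let $h:(0,\infty)\to(0,\infty)$ satisfy $th(t)\to0$ as $t\to0$. For each $x$, let $\hat\delta(x)$ be a number which satisfies Armijo's condition at $x$ and the bounds
\[
\delta(x)\le\hat\delta(x)\le h(\|\nabla f(x)\|),
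\]
the upper bound being imposed where it is defined, that is, where $\nabla f(x)\neq0$. No regularity of $h$ or $\hat\delta$ is assumed. Starting from any $x_0\in\mathbb{R}^k$, put
\[
x_{n+1}=x_n-\hat\delta(x_n)\nabla f(x_n).
\]

Here is Truong's theorem. In part 4) we also record that the sequence is bounded.

\begin{theorem}\label{main}
Let $f$ be of class $C^1$, let $\{x_n\}$ be generated by Unbounded Backtracking GD, and denote by $B$ its set of cluster points.

1) The gradient $\nabla f$ vanishes on $B$.

2) We have $f(x_n)\to-\infty$ or $\|x_{n+1}-x_n\|\to0$.

3) If the critical set of $f$ is at most countable, then $\|x_n\|\to\infty$ or $\{x_n\}$ converges to a critical point.

4) If $B$ meets a bounded connected component $A$ of the critical set of $f$, then $\{x_n\}$ is bounded and $B$ is a connected subset of $A$.
\end{theorem}

\begin{proof}
Write $g_n=\|\nabla f(x_n)\|$ and $s_n=\|x_{n+1}-x_n\|=\hat\delta(x_n)g_n$. Armijo's condition gives
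\[
0\le\alpha s_ng_n\le f(x_n)-f(x_{n+1}).
\]
If $f(x_n)\to-\infty$, then $\|x_n\|\to\infty$, since $f$ is bounded on bounded sets. In this case $B$ is empty and all four assertions hold. We may therefore assume that the non-increasing sequence $f(x_n)$ has a finite limit, so that
\begin{equation}\label{product}
s_ng_n\to0.
\end{equation}

1) Suppose that $\nabla f(z)\ne0$. Fix $\sigma=\beta^m\delta_0$ for which \eqref{armijo} is strict at $z$. By continuity, \eqref{armijo} holds with this same $\sigma$ for all $x$ near $z$, and for these $x$ we get $\hat\delta(x)\ge\delta(x)\ge\sigma$. Along a subsequence converging to $z$ we would thus eventually have $s_ng_n\ge\sigma g_n^2\to\sigma\|\nabla f(z)\|^2>0$, contrary to \eqref{product}. So $z\notin B$.

\smallskip
2) Suppose that $s_n\ge\epsilon>0$ along a subsequence. Along it $g_n>0$, and $g_n\to0$ by \eqref{product}. Then $\epsilon\le s_n\le g_nh(g_n)\to0$, which is absurd. So $s_n\to0$.

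\smallskip
We prove 4) next and deduce 3) from it.

\smallskip
4) Fix $z\in A\cap B$ and an open ball $D\supset A$. Define a subsequence $y_j=x_{n_j}$ by $n_1=0$ and the following rule.
\begin{itemize}
\item If $y_j\in D$, take $n_{j+1}=n_j+1$.
\item If $y_j\notin D$, \emph{restart}: take $n_{j+1}>n_j$ with $\|x_{n_{j+1}}-z\|<1/j$, which is possible because $z\in B$.
\end{itemize}
Each $y_{j+1}$ is within distance $\max\{1,\sup_n s_n\}$ of $D$, so $\{y_j\}$ is bounded. Since $s_n\to0$, we also have
\begin{equation}\label{step}
\min\{\|y_{j+1}-y_j\|,\ \|y_{j+1}-z\|\}\to0.
\end{equation}
Let $C\subset B$ be the compact set of cluster points of $\{y_j\}$. By Bolzano--Weierstrass, every open set containing $C$ contains $y_j$ for all large $j$. Moreover $z\in C$, because either there are infinitely many restarts, or $\{y_j\}$ and $\{x_n\}$ have a common tail.

We claim that $C$ is connected. Otherwise $C=P\cup Q$, with $P$ and $Q$ non-empty, compact and disjoint, and $z\in P$. Put $r=\dist(P,Q)/3>0$. Choose $J$ such that, for all $j\ge J$, both $\dist(y_j,C)$ and the minimum in \eqref{step} are less than $r$. As $z\in P$, for $j\ge J$ we have
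\begin{align*}
\dist(y_j,P)<r\ &\Longrightarrow\ \dist(y_{j+1},P)<2r\\
&\Longrightarrow\ \dist(y_{j+1},Q)>r\ \Longrightarrow\ \dist(y_{j+1},P)<r.
\end{align*}
The first inequality holds for some $j\ge J$, since $z$ is a cluster point of $\{y_j\}$. It therefore holds for all larger $j$. But then $\{y_j\}$ has no cluster point in $Q$, a contradiction.

By 1), the connected set $C$ consists of critical points. It contains $z$, so $C\subset A\subset D$. Hence $y_j\in D$ for all large $j$, and there are only finitely many restarts. Thus $\{x_n\}$ and $\{y_j\}$ have a common tail, which shows that $\{x_n\}$ is bounded and $B=C$.

\smallskip
3) Unless $\|x_n\|\to\infty$, there is a point $z\in B$, and it is critical by 1). Let $A$ be its component in the critical set. The image of $A$ under $x\mapsto\|x-z\|$ is an at most countable interval containing $0$, so $A=\{z\}$. By 4), $\{x_n\}$ is bounded and $z$ is its only cluster point. Hence $x_n\to z$.
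\end{proof}

{\bf Remarks.} For ordinary Backtracking GD, part 1) is classical \cite[Proposition 1.2.1]{bertsekas}. So is the method of proving it through a locally uniform decrease of $f$ near a non-critical point; see Polak \cite{polak}. Testing a single $\sigma$ makes unnecessary the lemma on lower bounds for $\delta(x)$ over compact sets which \cite{truong} takes from \cite{truong-nguyen}. The proof of 2) is a condensed form of the one in \cite{truong}.

The main simplification is in 3) and 4). The route of \cite{truong-nguyen, truong} embeds $\mathbb{R}^k$ in the real projective space $\mathbb{P}^k$, compares the two metrics, and applies the theorem of A\v{s}i\'c and Adamovi\'c \cite{asic-adamovic} to see that the cluster set in $\mathbb{P}^k$ is connected. To reach 4) one must then return to $\mathbb{R}^k$. This takes a further topological argument, since deleting the points at infinity can disconnect a set. The restart rule replaces the embedding, the comparison of metrics and the return to $\mathbb{R}^k$. What remains is the paragraph about $P$ and $Q$, which is the standard argument for bounded sequences \cite{ostrowski, asic-adamovic}. It survives the restarts because it only needs to exclude jumps from near $P$ to near $Q$, and all late restarts land near $P$.

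The topological fact behind 4) is not new. G{\l}\k{a}b and Marchwicki \cite[Theorem 3.5]{glab-marchwicki} showed, for partial sums of rearranged conditionally convergent series in $\mathbb{R}^k$, that the cluster set either is compact and connected or has only unbounded components. Their Example 2.2 has steps tending to $0$ and two parallel half-lines as its cluster set. See also \cite{charatonik} for cluster sets of general series with terms tending to $0$. The proof in \cite{glab-marchwicki} uses the compactness of the hyperspace of subcontinua of a compact set and the zero-dimensionality of its space of components. The contribution of this note is the restart argument, which needs neither of these results nor any other result on continua.

\end{document}
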